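# Benign Overfitting of Maximum-Margin ReLU Networks: A Sharp Threshold at Quadratic Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that fit every label of a noisy training set often predict well. For maximum-margin two-layer networks, existing proofs of this phenomenon require the input dimension $d$ to be at least comparable to the sample size $n$, while in one dimension the phenomenon provably fails. We study the intermediate regime for two-layer ReLU networks with both layers trained. The inputs are Gaussian, the clean label is an arbitrary function of finitely many linear projections, and labels are flipped at any fixed rate $p\in(0,1/2)$. For $d\log^7 d\le n\le\gamma_0d^2$, where $\gamma_0$ is an absolute constant, we prove that the maximum-margin network is consistent if and only if $n/d^2\to0$. Below this threshold, its real-valued output converges to the conditional mean of the label. At the threshold, its clean test error stays bounded away from zero, so additional data can destroy consistency. The proof shows that the constraint set of the convex dual is almost Euclidean, which makes almost every sample a support vector. It then uses a conditional central limit theorem for networks of small norm to control predictions on new inputs.

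## 1 Introduction

A classifier overfits *benignly* if it fits all of its noisy training labels and its test error still approaches the Bayes error. The overfitting is *tempered* if the excess error stays positive but the classifier remains better than guessing [1, 2]. For two-layer ReLU networks, a natural classifier to examine is the one that maximizes the margin relative to the Euclidean norm of the weights. It arises from logistic training with vanishing weight decay [3], and it is closely tied to the implicit bias of gradient descent [4, 5].

Its behavior is understood in two extreme cases. Kornowski, Yehudai and Shamir [6] proved that overfitting is tempered for $d=1$ and benign for $d$ of order $n^2$ or larger, up to logarithms. They studied the dimensions in between by simulation. When $n\gg d$, the noisy sample is far from linearly separable, so the network must use its nonlinearity to memorize the flipped labels. The open question is whether this memorization harms prediction. We answer it for Gaussian inputs, from nearly linear sample sizes up to a small constant times $d^2$.

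### 1.1 Related work

Benign overfitting has been proved for several two-layer classifiers that learn their features [6–10]. These results need $d$ to be at least of order $n$, where a linear predictor can already fit the sample. The maximum-margin theorem of [6] also assumes a constant clean label and a small flip rate. For regression, [11] analyzes minimum-norm ReLU interpolation in one dimension. For kernel methods, consistency and multiple descent at polynomial sample sizes are known [12, 13]. Those analyses use a closed form for the estimator, which is not available here.

Interpolation in non-Euclidean norms has been studied for linear models [14–18], and Dvoretzky-type geometry is used for benign overfitting in [19]. In high-dimensional linear classification, all samples can become support vectors [20]. In our problem the features form a continuum of nonlinear functions of only $d\ll n$ coordinates, and the regularizer is of $\ell_1$ type.

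Our proof uses the semi-infinite dual of two-layer training [21, 22]. It also uses Chatterjee's argument for disorder chaos and multiple valleys in spin glasses [23]. The observation that many orthogonal near-maximizers strengthen concentration is due to Subag [24]. Huang and Sellke [25] obtained lower tails of quadratic speed for spherical Gaussian models. We prove the versions that we need for fields built from data.

### 1.2 Our contributions

- We prove that every maximum-margin network overfits benignly when $d\log^7d\le n\ll d^2$, for every flip rate in $(0,1/2)$ and every fixed multi-index target. Its output converges in $L^1$ to $\mathbb E[y\mid x]$ (Theorem 2.1(a)).
- We prove that the upper end of this range is exact. For every sufficiently small fixed $\gamma>0$, the clean error at $n=\gamma d^2$ is bounded away from zero (Theorem 2.1(b)).
- We give a sharp Euclidean bound for the dual constraint that holds for all dual vectors at once (Theorem 3.2). It determines the margin to leading order and shows that all but $o(n)$ samples are support vectors (Proposition 5.1).

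**Table 1.** Overfitting of maximum-margin two-layer ReLU networks.

| Regime | Inputs | Clean label | Behavior | Result |
|---|---|---|---|---|
| $d=1$ | uniform | constant | tempered | [6] |
| $n\lesssim\sqrt d$ up to logarithms, small $p$ | spherical | constant | benign | [6] |
| $d\log^7d\le n\ll d^2$ | Gaussian | multi-index | benign | Theorem 2.1(a) |
| $n=\gamma d^2$, small fixed $\gamma$ | Gaussian | multi-index | tempered | Theorem 2.1(b), Remark 2.2 |

### 1.3 Notation

We write $\tilde x=(x,1)$, and $S^d$ is the unit sphere of $\mathbb R^{d+1}$. The vector $f(X)$ lists the values of $f$ on the training inputs. The restriction of a vector $v$ to an index set $T$ is $v_T$, and $P_U$ is the orthogonal projection onto $U$. Norms $\|\cdot\|_{L^q}$ and probabilities $\mathbb P_x$ refer to $x\sim\mathcal N(0,I_d)$. The sub-exponential norm is $\|\cdot\|_{\psi_1}$.

Limits are taken as $d\to\infty$ with $n=n(d)$, and "with high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $n$ or $d$ and may change from line to line. Throughout,
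$$N:=\sqrt{n/d}.$$

### 1.4 Preliminaries

Fix $p\in(0,1/2)$, an integer $r\ge1$ and a measurable function $s_0:\mathbb R^r\to\{\pm1\}$. The clean label is $s(x)=s_0(Q_0^Tx)$, where $Q_0\in\mathbb R^{d\times r}$ has orthonormal columns. This covers constants, halfspaces, and parities of halfspaces.

The samples $(x_i,y_i)$ are i.i.d. with $x_i\sim\mathcal N(0,I_d)$. The label $y_i$ is $s(x_i)$, flipped independently with probability $p$. Put
$$f^\circ=(1-2p)s,\qquad \xi_i=y_i-f^\circ(x_i),\qquad \sigma^2=4p(1-p).$$
Then $\xi_i$ has the sign of $y_i$, and
$$2p\le|\xi_i|\le2,\qquad \mathbb E[\xi_i\mid x_i]=0,\qquad \mathbb E[\xi_i^2\mid x_i]=\mathbb E|\xi_i|=\sigma^2.$$

Consider networks $f(x)=\sum_{j=1}^mc_j(w_j^Tx+b_j)_+$ of any width $m\ge n+1$. A *maximum-margin network* is a global minimizer of
$$R^*:=\min\ \frac12\sum_{j=1}^m\big(\|w_j\|_2^2+b_j^2+c_j^2\big)\quad\text{s.t.}\quad y_if(x_i)\ge1\ \ \forall i\le n.\tag{1}$$
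Its clean error is $\operatorname{err}(f)=\mathbb P_x(s(x)f(x)\le0)$.

## 2 A sharp threshold for benign overfitting

**Theorem 2.1.** *There is an absolute constant $\gamma_0\in(0,1]$ such that the following holds whenever*
$$d\log^7d\le n\le\gamma_0d^2.\tag{2}$$

*(a) Suppose $n/d^2\to0$. For every $\varepsilon>0$, w.h.p. every maximum-margin network satisfies*
$$\|f-f^\circ\|_{L^1}\le\varepsilon,\qquad\text{and hence}\qquad\operatorname{err}(f)\le\frac{\varepsilon}{1-2p}.$$

*(b) Suppose $n\ge\gamma d^2$ for a fixed $\gamma>0$. There is $c(\gamma,p)>0$ such that w.h.p. every maximum-margin network satisfies $\operatorname{err}(f)\ge c(\gamma,p)$.*

In case (a), the network has magnitude at least one at every training input and has the wrong sign at about $pn$ of them. At a typical test input, it has the right sign and magnitude close to $1-2p$.

**Remark 2.2.** Part (a) holds along every sequence with $n/d^2\to0$. So for each $\varepsilon>0$ there is $\gamma_\varepsilon>0$ such that, for large $d$ and $d\log^7d\le n\le\gamma_\varepsilon d^2$, the clean error is at most $\varepsilon$ with probability at least $1-\varepsilon$. Together with (b), this shows that overfitting at $n=\gamma d^2$ is tempered for small $\gamma$. It also shows that the error is not monotone in $n$: the network trained on $d^{3/2}$ samples is asymptotically better than the one trained on $\gamma_0d^2$ samples.

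The next sections state the ingredients of the proof. Complete proofs are in the Appendix.

### 2.1 Convex duality of the maximum-margin problem

For $a\in S^d$, let $\phi_a(x)=(a^T\tilde x)_+$. Let $\mathcal F(R)$ be the set of finite sums $\sum_jc_j\phi_{a_j}$ with $\sum_j|c_j|\le R$, and define
$$\Phi(v)=\max_{a\in S^d}\big|v^T\phi_a(X)\big|,\qquad v\in\mathbb R^n.$$
The following is the hard-margin form of the duality in [21, 22].

**Lemma 2.3.** *Almost surely, $R^*$ is the least $R$ for which some $f\in\mathcal F(R)$ satisfies the constraints of (1), and every maximum-margin network lies in $\mathcal F(R^*)$. Moreover,*
$$R^*=\max\{v^Ty:\ \Phi(v)\le1,\ \ y_iv_i\ge0\ \ \forall i\}.\tag{3}$$
*If $v$ is optimal in (3) and $v_i\ne0$, then $y_if(x_i)=1$ for every feasible $f\in\mathcal F(R^*)$.*

We call $x_i$ a *support vector* of a dual optimum $v$ if $v_i\neq0$.

## 3 Geometry of the dual constraint

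Let $\psi_a$ be $\phi_a$ minus its $L^2$ projection onto affine functions. Let $\chi_a$ be $\phi_a$ minus its projection onto polynomials of degree at most two. Let $(G_a)$ be the centered Gaussian field with covariance $\mathbb E[\psi_a\psi_{a'}]$, and set
$$E_d=\mathbb E\max_{a\in S^d}|G_a|.$$
This quantity measures how well the nonlinear part of one neuron can correlate with noise.

**Lemma 3.1.** *(i) We have $(1-o(1))\sqrt{d/(2\pi)}\le E_d\le C\sqrt d$. There is $b=b_d\in(-1,1)$ such that*
$$\mathbb E\max_{u\in S^{d-1}}G_{(\sqrt{1-b^2}\,u,\,b)}\ge E_d-o(\sqrt d).$$

*(ii) Let $n/d\to\infty$. Let $(x_i,\zeta_i)$ be i.i.d. with $|\zeta_i|\le3$ and $\mathbb E[\zeta_i^2\mid x_i]\le\tau^2$, where $\tau$ is fixed. Then, both in expectation and w.h.p., and uniformly over such laws,*
$$\max_a\Big|\sum_i\big(\zeta_i\psi_a(x_i)-\mathbb E[\zeta\psi_a]\big)\Big|\le\tau\sqrt n\,E_d+o(\sqrt{nd}).$$
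*The same bound holds with $\chi_a$ in place of $\psi_a$ and $\sqrt{d/8}$ in place of $E_d$.*

A dual optimum depends on all the inputs, so we need a matching lower bound that holds for every $v$. Let $\ell=\lceil d\log^2n\rceil$. Write $v=v^{\rm top}+v^{\rm rest}$, where $v^{\rm top}$ keeps the $\ell$ entries of largest magnitude.

**Theorem 3.2.** *For every $\varepsilon>0$ there is $\gamma(\varepsilon)\in(0,1]$ such that, if $d\log^7d\le n\le\gamma(\varepsilon)d^2$, then w.h.p. every $v\in\mathbb R^n$ satisfies*
$$\|v^{\rm rest}\|_2\le\frac{1+\varepsilon}{E_d}\,\Phi(v),\qquad\|v^{\rm top}\|_1\le C\log^3n\ \Phi(v).$$

We take $\gamma_0=\gamma(1/100)$ in Theorem 2.1.

To prove Theorem 3.2, we show that a fixed, well-spread $v$ has order $d$ nearly optimal neurons with orthogonal weights. Averaging them gives a failure probability of $e^{-cd^2}$, which is small enough for a net of $\mathbb R^n$.

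## 4 Networks of small norm on new inputs

Maximum-margin networks will turn out to lie in $\mathcal F(3N)$. At this norm, standard margin bounds are of constant order, so they do not give consistency. They do control large values, because either label has conditional probability at least $p$.

**Lemma 4.1.** *Under (2), w.h.p. every $f\in\mathcal F(3N)$ with $y_if(x_i)\ge0$ for all $i$ satisfies*
$$\|f\|_{L^{3/2}}\le C,\qquad\|f\|_{L^2}^2\le B:=C\log^3N,$$
*where $C$ depends only on $p$.*

For a subspace $U$, write $f_U=\mathbb E[f(x)\mid P_Ux]$. The next result says that a network of small norm is either close to a function of few projections or has a positive probability of making confident mistakes.

**Proposition 4.2.** *Assume (2) and let $k=r+\lceil3N^{9/5}\rceil$. One can assign to each $f\in\mathcal F(3N)$ a $k$-dimensional subspace $U$ so that the following hold.*

*(i) For all $\alpha,K>0$ there is $c(\alpha,K)>0$ such that, for large $d$,*
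$$\|f\|_{L^{3/2}}\le K\ \text{ and }\ \|f-f_U\|_{L^1}\ge\alpha\quad\Longrightarrow\quad\mathbb P_x\big(s(x)f(x)<-1\big)\ge c(\alpha,K).$$

*(ii) For each $\alpha>0$ there is a deterministic family $\mathcal G$ with $\log|\mathcal G|\le C_\alpha\,nN^{-1/5}\log N$ such that every $f_U$ is within $\alpha$ of $\mathcal G$ in $L^1$.*

## 5 Margin and support vectors

**Proposition 5.1.** *Assume (2).*

*(i) W.h.p., $R^*\le(1.01+o(1))\,\sigma\sqrt n/E_d\le3N$.*

*(ii) If $n/d^2\to0$, then w.h.p. $R^*=(1+o(1))\,\sigma\sqrt n/E_d$, every dual optimum has $n-o(n)$ support vectors, and $\mathbb P_x(|f(x)|>1)=o(1)$ uniformly over maximum-margin networks.*

These results combine as follows. For Theorem 2.1(a), Proposition 5.1(ii) rules out confident mistakes. Proposition 4.2 then places $f$ near a family of entropy $o(n)$. Testing against this family shows that any deviation from $f^\circ$ would cost more norm than $f$ has.

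For Theorem 2.1(b), Lemma 3.1 shows that components of degree at least three supply less than $90\%$ of the required correlation with the noise. The quadratic component must supply the rest. When $n$ is of order $d^2$, this component is large enough to be visible on test inputs, and Proposition 4.2(i) turns it into classification errors.

## 6 Conclusion

On Gaussian inputs, maximum-margin two-layer ReLU networks memorize label noise without asymptotic loss from nearly linear sample sizes up to, but not including, the quadratic scale. The failure at that scale comes from the quadratic component of the network.

Our results concern global optima of (1), not arbitrary KKT points, and they do not provide a convergence rate. Other questions that we leave open are input-dependent flip rates, non-Gaussian inputs, and the behavior of the classifier for $n>\gamma_0d^2$.

# Appendix

## A Proof of Lemma 2.3

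Rescaling a neuron leaves $f$ unchanged. Its least cost under rescaling is $|c_j|\,\|(w_j,b_j)\|_2$.

The set $\mathcal K=\operatorname{Conv}\{\pm\phi_a(X):a\in S^d\}$ is compact and symmetric. It has nonempty interior, because ReLU networks interpolate arbitrary values on distinct points. By Carathéodory's theorem, each of its points needs at most $n+1$ neurons. Hence $R^*$ is the minimum of the gauge of $\mathcal K$ over $\{z:y_iz_i\ge1\ \forall i\}$.

The dual norm of this gauge is $\Phi$, and Slater's condition gives (3). Finally, for an optimal $v$ and a feasible $f\in\mathcal F(R^*)$,
$$R^*=\sum_i|v_i|\le\sum_i|v_i|\,y_if(x_i)=v^Tf(X)\le R^*.$$
Equality must hold term by term. ∎

## B Gaussian comparison for suprema

Call a nonzero vector $v$ *$\eta$-flat* if $\|v\|_\infty\le\eta\|v\|_2/\sqrt d$.

**Lemma B.1.** *Let $Y_i$ be independent, centered, continuous processes on a compact set $T\subseteq S^d$, with*
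$$\|Y_i(a)\|_{\psi_1}\le K,\qquad\|Y_i(a)-Y_i(a')\|_{\psi_1}\le K\|a-a'\|_2.$$
*Let $v$ be an $\eta$-flat unit vector with $\eta\le1$. Let $H=\sum_iv_iY_i$, and let $H^G$ be the centered Gaussian field with the same covariance. With constants depending on $K$, the following hold.*

*(i) For $0<\delta\le2$, we have $\mathbb E\sup_{\|a-a'\|_2\le\delta}|H(a)-H(a')|\le C\sqrt{\delta d}$, and likewise for $H^G$.*

*(ii) Let $\mu$ be a probability measure, $\lambda=\theta\sqrt d$, and $L(H)=\lambda^{-1}\log\int e^{\lambda H}d\mu$. If $\theta\eta\le c$, then*
$$|\mathbb EL(H)-\mathbb EL(H^G)|\le C\theta^2\eta\sqrt d,\qquad\operatorname{Var}L(H)\le C.$$
*This part uses only the bound on $\|Y_i(a)\|_{\psi_1}$ and holds on any index set.*

*(iii) For every $\varepsilon>0$, if $\eta$ is small enough and $d$ is large enough, then*
$$\mathbb E\big|\max_T H-\mathbb E\max_T H^G\big|\le\varepsilon\sqrt d.$$
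*The same holds for the maxima of $|H|$ and $|H^G|$.*

*Proof.* (i) By Bernstein's inequality, $|H(a)-H(a')|$ exceeds $C\|a-a'\|_2(\sqrt t+t/\sqrt d)$ with probability at most $2e^{-t}$. A $2^{-j}$-net has logarithmic size at most $C(j+1)d$. Chaining from scale $\delta$ gives the bound $C\delta\log(4/\delta)\sqrt d\le C\sqrt{\delta d}$.

(ii) We use Lindeberg's method and replace the $Y_i$ by Gaussian processes one at a time. Let $\langle\cdot\rangle$ be the Gibbs average defined by all summands except the $i$-th, and let $g(t)=\log\langle e^{tY_i}\rangle$. The expectations of $g'(0)$ and $g''(0)$ depend only on the mean and covariance of $Y_i$.

For $|t|\le c$ and $j\le3$, Jensen's inequality gives
$$\frac{\langle|Y_i|^je^{tY_i}\rangle}{\langle e^{tY_i}\rangle}\le\langle|Y_i|^je^{c|Y_i|}\rangle\,\langle e^{c|Y_i|}\rangle.$$
The right side has bounded expectation, by Cauchy–Schwarz and the independence of $Y_i$ from the Gibbs measure. Thus $\mathbb E|g'''(t)|\le C$ and $\mathbb E g'(t)^2\le C$.

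By Taylor's formula, the total replacement error is at most $C\lambda^2\sum_i|v_i|^3\le C\theta^2\eta\sqrt d$. Deleting the $i$-th summand changes $L$ by $g(\lambda v_i)/\lambda$, whose mean square is at most $Cv_i^2$. The Efron–Stein inequality gives the variance bound.

(iii) Take $\mu$ uniform on a $\delta$-net, with both signs attached in the case of $|H|$. By (i) and (ii), the quantity in question is at most
$$C\sqrt d\,\big(\sqrt\delta+\theta^{-1}\log(3/\delta)+\theta^2\eta\big)+C.$$
Choose $\delta$, then $\theta$, then $\eta$. ∎

The processes $\psi_a(x)$ and $\chi_a(x)$ satisfy the hypotheses with an absolute $K$. Indeed, $|\phi_a-\phi_{a'}|\le|(a-a')^T\tilde x|$, and a Gaussian polynomial of degree at most two has $\psi_1$ norm bounded by a constant times its $L^2$ norm. Multiplying by a bounded variable and centering preserves the hypotheses.

## C Proof of Lemma 3.1

Write $a=(\sqrt{1-b^2}\,u,b)$, and call the set of points with a given $b$ a latitude. Every point of $S^d$ is within $\delta$ of one of $O(1/\delta)$ fixed latitudes. Lemma B.1(i) and Gaussian concentration give
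$$\mathbb E\max_a|G_a|\le\sup_b\mathbb E\max_uG_a+C\sqrt{\delta d}+C\sqrt{\log(3/\delta)}.\tag{4}$$
This gives the latitude $b_d$. Lemma B.1(i) also gives $E_d\le C\sqrt d$.

On a latitude, let $\beta_j$ be the normalized Hermite coefficients of $t\mapsto(\sqrt{1-b^2}\,t+b)_+$. The covariance of $G$ there is $\sum_{j\ge2}\beta_j^2(u^Tu')^j$.

For $b=0$ we have $\beta_2^2=1/(4\pi)$. The field is then $\beta_2u^TWu$ plus an independent centered field, where $W$ has i.i.d. standard Gaussian entries. The top eigenvalue of $(W+W^T)/2$ has mean $(1+o(1))\sqrt{2d}$. Jensen's inequality gives $E_d\ge(1-o(1))\sqrt{d/(2\pi)}$, which proves (i).

Next consider the Gaussian field with covariance $\mathbb E[\chi_a\chi_{a'}]$. Since $1-q^j\le j(1-q)$ on $[-1,1]$, its increments on a latitude have variance at most $\Lambda\|u-u'\|_2^2$, where $\Lambda=\sum_{j\ge3}j\beta_j^2$.

The number $\Lambda$ is the squared $L^2$ norm of the derivative of the activation after its components of degrees zero and one are removed. With $h=b/\sqrt{1-b^2}$, this derivative is $(1+h^2)^{-1/2}\mathbf 1[t>-h]$. Therefore
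$$\Lambda\le\frac{1/4-e^{-h^2}/(2\pi)}{1+h^2}\le\frac18,$$
where the last step uses $e^{-h^2}/(2\pi)\ge(1-h^2)/8$. By the Sudakov–Fernique inequality, the expected maximum on each latitude is at most $\sqrt{d/8}$. The argument for (4) extends this to the absolute maximum over $S^d$, up to $o(\sqrt d)$.

For (ii), apply Lemma B.1(iii) with $v_i=n^{-1/2}$. For every function $g$ we have $\operatorname{Var}(\zeta g(x))\le\tau^2\|g\|_{L^2}^2$. So the Sudakov–Fernique inequality on $S^d\times\{\pm1\}$ bounds the expected maxima of the comparison fields by $\tau$ times those just computed. ∎

## D Many orthogonal near-maximizers

The Gibbs measure of a field $H$ on $S^{d-1}$ has density proportional to $e^{\lambda H}$ with respect to the uniform measure, where $\lambda=\theta\sqrt d$. The first lemma follows the method of [23], applied to moments of order proportional to $d$.

**Lemma D.1.** *Let $\kappa(q)=\sum_{j\ge2}\beta_j^2q^j$ with $\kappa(1)\le1$. Let $G,G'$ be jointly Gaussian centered fields on $S^{d-1}$, each with covariance $\kappa(u^Tu')$, and with cross-covariance $\rho\kappa(u^Tu')$. Let $\langle\cdot\rangle$ average over $u,u'$ drawn independently from their respective Gibbs measures. For $\theta\ge1$ and $\delta\in(0,1)$ there is $c=c(\theta,\delta)>0$ such that, for large $d$ and all $0\le\rho\le1-\delta$,*
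$$\mathbb E\log\big\langle\mathbf 1[|u^Tu'|\ge\delta]\big\rangle\le-cd.$$

*Proof.* The left side is a signed sum of three expected log-partition functions. Deleting the terms of $\kappa$ above degree $J$ changes each by at most $2\lambda^2\sum_{j>J}\beta_j^2$. Our bound will not depend on $J$, so we may assume that $\kappa$ is a polynomial. The fields are then linear in finitely many Gaussian variables.

Put $q=u^Tu'$ and $M(\rho,t)=\mathbb E\langle e^{tdq^2}\rangle$ for $t\ge0$. Take two independent draws $u_1,u_2$ from the first Gibbs measure and $u_1',u_2'$ from the second, and let $q_{ij}=u_i^Tu_j'$. Gaussian integration by parts gives
$$\partial_\rho M=\lambda^2\,\mathbb E\big\langle e^{tdq_{11}^2}\big(\kappa(q_{11})-\kappa(q_{12})-\kappa(q_{21})+\kappa(q_{22})\big)\big\rangle.$$
We have $|\kappa(q)|\le q^2$, and all four overlaps have the same law. Hölder's inequality, applied to each term of the exponential series, gives $\partial_\rho M\le4\theta^2\partial_tM$. Hence $M(\rho,\frac14-4\theta^2\rho)$ is nonincreasing on $[0,\rho_0]$, where $\rho_0=1/(32\theta^2)$.

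At $\rho=0$, the points $u,u'$ are independent and uniform, so $M(0,\frac14)\le\sqrt2$. It follows that $M(\rho_0,\frac18)\le\sqrt2$. At $\rho=\rho_0$ we therefore have
$$\mathbb E\langle q^{2k}\rangle\le2(8k/d)^k\qquad\text{for all }k\ge1.$$

For general $\rho$, the quantity $\mathbb E\langle q^{2k}\rangle$ is the expected inner product of $\langle u^{\otimes2k}\rangle$ and $\langle u'^{\otimes2k}\rangle$. These tensors are the same function of two $\rho$-correlated Gaussian vectors. Their Hermite expansion gives
$$\mathbb E\langle q^{2k}\rangle=\sum_l\alpha_l\rho^l,\qquad\alpha_l\ge0,\qquad\sum_l\alpha_l\le1.$$
Choose $\nu\in(0,1]$ with $\rho_0^\nu\ge1-\delta$. For $\rho\le1-\delta$, Hölder's inequality gives $\sum_l\alpha_l\rho^l\le(\sum_l\alpha_l\rho_0^l)^\nu$. With $k=\lfloor(\delta^2/e)^{1/\nu}d/8\rfloor$, we obtain
$$\mathbb E\langle\mathbf 1[|q|\ge\delta]\rangle\le2\big((8k/d)^\nu/\delta^2\big)^k\le2e^{-k}.$$
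Jensen's inequality completes the proof. ∎

Fix the latitude $b=b_d$ of Lemma 3.1. Write
$$\phi(t)=(\sqrt{1-b^2}\,t+b)_+=\beta_0+\beta_1t+\psi(t).$$
Both $\phi$ and $\psi$ are 1-Lipschitz. Let $H_v(u)=\sum_iv_i\psi(u^Tx_i)$.

**Lemma D.2.** *For every $\varepsilon>0$ there are $\eta,c_0>0$ with the following property. For large $d$ and every $\eta$-flat unit vector $v$, with probability at least $1-\varepsilon$ there are $k=\lfloor c_0d\rfloor$ orthonormal vectors $u_j$ with $H_v(u_j)\ge E_d-\varepsilon\sqrt d$.*

*Proof.* Fix a small $\delta>0$ and put $\theta=\delta^{-1/2}\log(3e/\delta)$. We take $\eta$ small in terms of $\delta$. Constants $c$ below may depend on $\delta$, while constants $C$ do not.

Choose an index set $J$ with $\delta\le\|v_J\|_2^2\le2\delta$. Form $H^1,\dots,H^M$ from $H_v$ by independently resampling the inputs indexed by $J$. Given these fields, draw points $u^l$ independently from their Gibbs measures.

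*Each $u^l$ is nearly maximal for $H_v$.* Lemma B.1 and Gaussian concentration in the inputs give, with probability $1-e^{-cd}$,
$$\max H^l\ge E_d-C\sqrt{\delta d},\qquad\max|H^l-H_v|\le C\sqrt{\delta d},$$
$$\sup_{\|u-u'\|_2\le\delta}|H^l(u)-H^l(u')|\le C\sqrt{\delta d}.$$
For the second bound, apply Lemma B.1(i) to $v_J/\|v_J\|_2$.

A cap of radius $\delta$ has measure at least $(\delta/3)^d$. Compare with the cap around the maximizer. The points at which $H^l$ is more than $(C+1)\sqrt{\delta d}$ below its maximum have Gibbs mass at most $(3/\delta)^de^{-\theta\sqrt\delta\,d}=e^{-d}$. Thus $H_v(u^l)\ge E_d-C\sqrt{\delta d}$ with probability $1-e^{-cd}$.

*Distinct draws are nearly orthogonal.* For $l\ne l'$, the pair $(H^l,H^{l'})$ has the covariance in Lemma D.1 with $\rho=1-\|v_J\|_2^2$. Apply Lemma B.1(ii) to the three log-partition functions in $\log\langle\mathbf 1[|u^Tu'|\ge\delta]\rangle$. The expectation of this quantity is at most $-cd+C\theta^3\eta d\le-cd/2$.

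The quantity is also $C\lambda$-Lipschitz in the Gaussian inputs. So it exceeds $-cd/4$ with exponentially small probability. Consequently $|(u^l)^Tu^{l'}|<\delta$ except with exponentially small probability.

By a union bound, w.h.p. both conclusions hold for all $l\neq l'$ with $M=\lfloor e^{c_1d}\rfloor$, for some $c_1(\delta)>0$.

*Orthogonalization.* Choose $c_0$ so that $(3/\delta)^k/\delta\le M$. Let $U$ be any subspace of dimension less than $k$, and cover its unit ball by $(3/\delta)^k$ balls of radius $\delta$. One ball contains at least $1/\delta$ of the projections $P_Uu^l$.

The average of the corresponding $u^l$ has squared norm at most $2\delta$. Each of these vectors therefore satisfies $\|P_Uu^l\|_2\le\sqrt{2\delta}+2\delta\le4\sqrt\delta$, so it is within $8\sqrt\delta$ of a unit vector $u\perp U$.

By Lemma B.1(i) and concentration, w.h.p. $H_v$ varies by at most $C\delta^{1/4}\sqrt d$ over all pairs at this distance. Hence $H_v(u)\ge E_d-C\delta^{1/4}\sqrt d$. Apply this successively to $U=\operatorname{span}(u_1,\dots,u_{j-1})$, and choose $\delta$ with $C\delta^{1/4}\le\varepsilon$. ∎

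## E Proof of Theorem 3.2

We prove the first inequality with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Take $\eta$ and $k$ from Lemma D.2, and define
$$\Psi(v)=\max\ \frac1{2k}\sum_{j=1}^k\sum_{i=1}^nv_i\big[\phi(u_j^Tx_i)-\phi(u_j'^Tx_i)\big].$$
The maximum is over pairs of orthonormal $k$-frames $(u_j)$ and $(u_j')$.

This is a seminorm with $\Psi\le\Phi$. By orthonormality, $\Psi(v)$ is $\|v_T\|_2/\sqrt k$-Lipschitz in the inputs indexed by any set $T$.

**Step 1: a uniform upper bound.** For a fixed unit vector $v$, the process $\sum_iv_i\phi(u^Tx_i)$ has centered sub-Gaussian increments. Dudley's inequality gives $\mathbb E\Psi(v)\le C\sqrt d$. An upward deviation of $\sqrt d$ has probability at most $e^{-kd/2}$. A $1/2$-net of size $5^n$ shows that, for small $\gamma(\varepsilon)$, w.h.p.
$$\Psi(v)\le C\sqrt d\,\|v\|_2\qquad\forall v,\tag{5}$$
with $C$ absolute.

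**Step 2: a lower bound for one vector.** Fix $v$ and $T$ such that $v_T$ is an $\eta$-flat unit vector. Apply Lemma D.2 to $v_T$ and $-v_T$ to obtain two frames. The constant part of $\phi$ cancels. Its linear part contributes at most $\|\sum_{i\in T}v_ix_i\|_2/\sqrt k$ in magnitude, which has mean at most $\sqrt{d/k}$. Since $\Psi\ge0$, we get
$$\mathbb E\Psi(v_T)\ge E_d-C\varepsilon\sqrt d.$$

Now condition on the inputs outside $T$. Apply one independent Haar rotation both to the inputs in $T$ and to a pair of frames attaining $\Psi(v_T)$. This preserves the law of the inputs and the contribution of $T$. The contribution of $T^c$ has mean zero over the rotation. So the conditional mean of $\Psi(v)$ is at least $\mathbb E\Psi(v_T)$. Conditional Gaussian concentration yields
$$\mathbb P\big(\Psi(v)<E_d-C\varepsilon\sqrt d\big)\le e^{-\varepsilon^2kd/2}.\tag{6}$$

**Step 3: all vectors.** Take a union bound in (6) over the following choices:

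- all sets $T$ with $|T^c|\le\ell$;
- an $\varepsilon$-net of the $\eta$-flat unit vectors on $T$, consisting of such vectors;
- a grid of spacing $n^{-2}$ in $[-n^3,n^3]^{T^c}$.

The logarithm of the number of choices is at most $n\log(3/\varepsilon)+C\ell\log n$. This is below $\varepsilon^2kd/4$ when $\gamma(\varepsilon)$ is small and $d$ is large.

Rounding on $T$ costs $C\varepsilon\sqrt d$ by (5). Rounding on $T^c$ costs $o(1)$, because w.h.p. $\max_i\|\tilde x_i\|_2\le2\sqrt d$. Thus w.h.p.
$$\Phi(v)\ge(1-C\varepsilon)E_d\|v_T\|_2\tag{7}$$
whenever $|T^c|\le\ell$, the vector $v_T$ is $\eta$-flat, and $\|v\|_2\le n^3\|v_T\|_2$.

Given any $v$, delete its entries in decreasing order of magnitude. While the remainder is not $\eta$-flat, each deletion multiplies its squared norm by at most $1-\eta^2/d$. Since $(1-\eta^2/d)^\ell<n^{-6}$ for large $d$, either $\|v^{\rm rest}\|_2\le n^{-3}\|v\|_2$, or (7) applies to a remainder that contains $v^{\rm rest}$. Therefore
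$$\|v^{\rm rest}\|_2\le\max\Big\{\frac{1+C\varepsilon}{E_d}\Phi(v),\ n^{-3}\|v\|_2\Big\}.\tag{8}$$

**Step 4: the largest entries.** Let $\ell_0=\lfloor cd/\log n\rfloor$ for a small absolute $c$. Consider disjoint sets $S_+,S_-$ whose union $S$ has size $\ell_0$. Choose projections $P_\pm$ of rank $\ell_0$ such that $P_\pm$ depends only on the inputs in $S_\pm$ and its range contains them. Put
$$g(x)=\|P_+x\|_2-\|P_-x\|_2.$$
For a standard Gaussian vector $z$, we have $\|Px\|_2=\sqrt{2\pi}\,\mathbb E_z((Pz)^Tx)_+$. Hence $|v^Tg(X)|\le C\sqrt{\ell_0}\,\Phi(v)$.

For $i\in S_\pm$, the input $x_i$ is independent of $P_\mp$. So $\pm g(x_i)\ge\sqrt d/2$ except with probability $2e^{-c'd}$, where $c'$ is absolute. Given the inputs in $S$, the other values $g(x_i)$ are independent, centered and sub-Gaussian. For a fixed $J\subseteq S^c$, the sum $\sum_{i\in J}g(x_i)^2$ therefore exceeds $C(|J|+t)$ with probability at most $e^{-t}$.

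There are at most $(2n)^{\ell_0}$ choices of $(S_+,S_-)$. So w.h.p. all of them satisfy the bounds on $S$, together with
$$\sum_{i\notin S}g(x_i)^2\le Cn,\qquad\max_{J\subseteq S^c,\ |J|\le\ell}\ \sum_{i\in J}g(x_i)^2\le C\ell\log n.$$

Given $v$, let $S$ index its $\ell_0$ largest entries, split by sign, and let $A=\|v_S\|_1$. The other entries have magnitude at most $A/\ell_0$. By Cauchy–Schwarz,
$$\tfrac12\sqrt d\,A\le C\sqrt{\ell_0}\,\Phi(v)+C\frac{\ell}{\ell_0}\sqrt{\log n}\;A+C\sqrt n\,\|v^{\rm rest}\|_2.$$
The middle term is $o(\sqrt d)A$. Insert (8), and use $\|v\|_2\le\sqrt n\,A$ and $n\le d^2$. This gives $A\le C\Phi(v)$.

The first term in (8) is therefore the larger one. Also $\|v^{\rm top}\|_1\le(\ell/\ell_0)A\le C\log^3n\,\Phi(v)$. ∎

## F Proof of Lemma 4.1

We use the following consequence of [26, Eq. (1.4)]. A class of $[0,1]$-valued functions on $n'$ points has a $1/4$-cover in the supremum norm of logarithmic size at most $CV\log^2(Cn'/V)$. Here $V\in[1,n']$ is any upper bound on its fat-shattering dimension at a certain absolute scale.

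Fix $2\le M\le N^{3/2}$. For $f\in\mathcal F(3N)$, put
$$h_f(x,y)=\mathbf 1[\|\tilde x\|_2\le2\sqrt d]\,\min\{1,(-yf(x))_+/M\}.$$
By the contraction inequality, the unnormalized Rademacher average of this class on $V$ points is at most $CN\sqrt{Vd}/M$. On a shattered set it is at least $cV$. So the fat-shattering dimension is at most $Cn/M^2$. On any $2n$ points, the class therefore has a $1/4$-cover of logarithmic size at most
$$D=Cn\log^2M/M^2.$$
Note that $D\ge cn^{1/4}$, because $M^2\le N^3\le n^{3/4}$.

Suppose that some $h_f$ vanishes on the sample but equals one with probability greater than $6D/n$. With probability at least $1/2$, it equals one on at least $3D$ points of an independent sample of size $n$. Some element of the cover is then at most $1/4$ on the whole first sample and at least $3/4$ on $3D$ points of the second.

Under independent swaps of paired sample points, this has probability at most $2^{-3D}$ for each element. The original event therefore has probability at most $2e^D2^{-3D}\le2e^{-D}$.

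Take a union bound over dyadic $M$. We have $\mathbb P(yf(x)\le-M)\ge p\,\mathbb P_x(|f|\ge M)$ and $\mathbb P_x(\|\tilde x\|_2>2\sqrt d)\le e^{-cd}$. So w.h.p. every $f$ in the lemma satisfies
$$\mathbb P_x(|f|\ge M)\le C\log^2M/M^2,\qquad2\le M\le N^{3/2}.$$
Finally, $\|f\|_{L^8}\le CN$ gives $\mathbb E\big[f^2\mathbf 1[|f|>N^{3/2}]\big]\le C/N$. Integrating the tail proves both claims. ∎

## G Proof of Proposition 4.2

Write $f=\sum_jc_j\phi_{a_j}$ with $a_j=(w_j,b_j)$ and $\sum_j|c_j|\le3N$. The matrix $\Sigma=\sum_j|c_j|w_jw_j^T$ has trace at most $3N$.

Let $U$ be a $k$-dimensional subspace that contains the columns of $Q_0$ and all eigenvectors of $\Sigma$ with eigenvalue above $N^{-4/5}$. Such a subspace exists for large $d$, since $N^2\le d$. The clean label $s(x)$ is a function of $P_Ux$.

**Part (i).** Let $h=N^{-3/5}$. Convolve the ReLU with a smooth even probability density supported on $[-h,h]$ and bounded by $C/h$. Let $\tilde f$ be the resulting network.

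The activation changes only on $[-h,h]$, and by at most $h$. Also, $\mathbb P_x(|a^T\tilde x|\le h)\le Ch$ uniformly over $a\in S^d$. Hence
$$\|f-\tilde f\|_{L^1}\le CNh^2=CN^{-1/5}.\tag{9}$$
For every unit vector $e\perp U$,
$$|\partial_e\tilde f|\le\sqrt{3N\,e^T\Sigma e}\le CN^{1/10},\qquad|\partial_e^2\tilde f|\le Ch^{-1}e^T\Sigma e\le CN^{-1/5}.$$

We apply the second-order Poincaré inequality [27, Theorem 2.2] in the following form. Let $F$ be a $C^2$ function of a standard Gaussian vector, with $\|\nabla F\|_2\le L_1$, $\|\nabla^2F\|_{\rm op}\le L_2$ and variance $V>0$. Then its law is within $2\sqrt5L_1L_2/V$ in total variation of the normal law with the same mean and variance.

Let $\mu$ and $V$ be the conditional mean and variance of $\tilde f$ given $P_Ux$. The conditional law of $\tilde f$ is therefore within $CN^{-1/10}/V$ of $\mathcal N(\mu,V)$.

Assume the hypotheses of (i). Since $\|f-f_U\|_{L^{3/2}}\le2K$, Hölder's inequality gives
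$$\mathbb P_x(|f-f_U|\ge\alpha/2)\ge c_1:=(\alpha/(4K))^3.$$
By (9), $\mathbb P_x(|\tilde f-\mu|\ge\alpha/4)\ge c_1-o(1)$.

Put $V_0=c_1\alpha^2/64$ and $K_1=4K/c_1$. By Chebyshev's inequality, the event $V\le V_0$ contributes at most $c_1/4$ to the last probability. By Markov's inequality, $\mathbb P_x(|\mu|>K_1)\le c_1/4+o(1)$. Thus
$$\mathbb P_x(V>V_0,\ |\mu|\le K_1)\ge c_1/2-o(1).$$
On this event, the conditional probability of $s\tilde f<-2$ is at least
$$\mathbb P\big(\mathcal N(0,1)>(K_1+2)/\sqrt{V_0}\big)-o(1).$$
Finally, (9) gives $\mathbb P_x(|f-\tilde f|>1)=o(1)$. This proves (i).

**Part (ii).** Let the columns of $Q$ be an orthonormal basis of $U$. Then $f_U(x)=g(Q^Tx)$, where $g$ is a combination, of total absolute weight at most $3N$, of functions
$$z\mapsto\mathbb E_{\zeta\sim\mathcal N(0,1)}(\omega^Tz+\tau\zeta+b)_+,\qquad(\omega,\tau,b)\in S^{k+1}.$$
Each of these functions is 1-Lipschitz and has $L^2$ norm at most one. The map from parameters to $L^2$ is also 1-Lipschitz. We make three approximations, each with $L^2$ error at most $\alpha/3$.

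1. By Maurey's sampling argument, replace $g$ by $3N$ times an average of $\lceil(9N/\alpha)^2\rceil$ such functions, with coefficients in $\{0,\pm1\}$.
2. Round their parameters to an $\alpha/(9N)$-net of $S^{k+1}$.
3. Round $Q$ to an $\alpha/(9N)$-net of the Frobenius ball of radius $\sqrt k$.

The logarithm of the number of outcomes is at most $C_\alpha(N^2k+kd)\log N$. Since $N^2\le d$ and $n=N^2d$, this is at most $C_\alpha nN^{-1/5}\log N$. ∎

## H Proof of Proposition 5.1

**Upper bound.** Fix $\delta>0$. Apply the universal approximation theorem [28] on $\mathbb R^r$ to the bounded activation $t_+-(t-1)_+$. This gives $f_\delta\in\mathcal F(C_\delta)$ with $|f_\delta|\le C_\delta$ and $\|f_\delta-f^\circ\|_{L^2}\le\delta$. W.h.p., $\|(f_\delta-f^\circ)(X)\|_2\le2\delta\sqrt n$.

If $\Phi(v)\le1$, Theorem 3.2 gives
$$\begin{aligned}
v^Ty&=v^Tf_\delta(X)+(v^{\rm top})^T(y-f_\delta(X))+(v^{\rm rest})^T(f^\circ-f_\delta)(X)+(v^{\rm rest})^T\xi\\
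&\le C_\delta\log^3n+C\delta N+(v^{\rm rest})^T\xi.
\end{aligned}$$
By (2), $\log^3n=o(N)$, and $\delta$ is arbitrary. Thus w.h.p. every dual optimum $v$ satisfies
$$R^*\le\frac{1+\varepsilon}{E_d}\,\|\xi_{\operatorname{supp}v}\|_2+o(N).\tag{10}$$
We may take $\varepsilon=1/100$ under (2), and $\varepsilon=o(1)$ if $n/d^2\to0$. Since $\|\xi\|_2=(\sigma+o(1))\sqrt n$ w.h.p. and $1.01\sqrt{2\pi}<3$, part (i) follows. In particular, Lemma 4.1 applies to all maximum-margin networks.

**Lower bound.** Let $f$ be such a network. Because $\xi_i$ has the sign of $y_i$, w.h.p.
$$\xi^Tf(X)\ge\sum_i|\xi_i|=(\sigma^2+o(1))n.\tag{11}$$
Let $f_{\le1}$ be the affine projection of $f$. We have $\mathbb E\|\sum_i\xi_i\tilde x_i\|_2^2=\sigma^2n(d+1)$ and $\sqrt B=o(N)$. So w.h.p.
$$|\xi^Tf_{\le1}(X)|\le\sqrt B\,\Big\|\sum_i\xi_i\tilde x_i\Big\|_2=o(n).\tag{12}$$
By Lemma 3.1(ii), the rest of $f$ contributes at most $(1+o(1))R^*\sigma\sqrt nE_d$ to (11). Hence $R^*\ge(1-o(1))\sigma\sqrt n/E_d$.

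**Support vectors.** If $n/d^2\to0$, this lower bound and (10) give the asymptotic value of $R^*$. They also give $\|\xi_{\operatorname{supp}v}\|_2\ge(1-o(1))\|\xi\|_2$. Since $|\xi_i|\ge2p$, only $o(n)$ entries of $v$ vanish.

**Leave-one-out.** Apply the last conclusion to a sample of size $n+1$. Let $\mathcal E_i$ be the event that some maximum-margin network for the other $n$ points has $y_if(x_i)>1$. By Carathéodory's theorem this is a semialgebraic condition on the sample, so it is measurable.

Such an $f$ is feasible for the full sample, and its cost is no larger than the full optimal value. By Lemma 2.3, $\mathcal E_i$ forces $v_i=0$ in every dual optimum. Exchangeability gives
$$\mathbb P(\mathcal E_{n+1})=\frac1{n+1}\,\mathbb E\sum_i\mathbf 1[\mathcal E_i]\to0.$$
Given the first $n$ samples and $x_{n+1}$, each value of $y_{n+1}$ has probability at least $p$. So the probability that some maximum-margin network for the first $n$ samples has $|f(x_{n+1})|>1$ is at most $\mathbb P(\mathcal E_{n+1})/p$. Markov's inequality over the training sample completes the proof. ∎

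## I Proof of Theorem 2.1

### I.1 Consistency below the threshold

Fix $\alpha>0$ and $t\in(0,2p)$. By Proposition 5.1 and Lemma 4.1, there is a deterministic $R_0=(1+o(1))\sigma\sqrt n/E_d$ such that w.h.p. every maximum-margin network lies in
$$\mathcal F_0=\{f\in\mathcal F(R_0):\|f\|_{L^2}^2\le B\}.$$
These networks also satisfy $\mathbb P_x(|f|>1)=o(1)$ and $\|f\|_{L^{3/2}}\le C$. Proposition 4.2(i) forces $\|f-f_U\|_{L^1}<\alpha$. By Proposition 4.2(ii), each is within $2\alpha$ in $L^1$ of some $g\in\mathcal G$.

For a fixed $g\in\mathcal G$, let $z=\operatorname{sign}(f^\circ-g)$ and $\zeta_i=\xi_i+tz(x_i)$. Then $\zeta_i$ has the sign of $y_i$, and
$$|\zeta_i|\le3,\qquad\mathbb E[\zeta_i\mid x_i]=tz(x_i),\qquad\mathbb E[\zeta_i^2\mid x_i]\le\sigma^2+t^2.$$
Define
$$Z_g=\sup_{f\in\mathcal F_0}\Big\{\sum_i|\zeta_i|\min\big(y_if(x_i),1\big)-tn\,\mathbb E[zf]\Big\}.$$

**Expectation.** Dropping the minimum bounds $Z_g$ by
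$$\sup_{f\in\mathcal F_0}\sum_i\big(\zeta_if(x_i)-\mathbb E[\zeta f]\big).$$
The affine part of $f$ contributes at most $C\sqrt{Bnd}=o(n)$ in expectation. Lemma 3.1(ii) handles the rest. Uniformly in $g$,
$$\mathbb EZ_g\le R_0\sqrt{(\sigma^2+t^2)n}\,E_d+o(n)\le\big(\sigma^2+t^2/2+o(1)\big)n.$$

**Concentration.** We use [29, Corollary 3]. Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be its value after resampling the $i$-th variable. If $\sum_i\mathbb E[(Z-Z^{(i)})_+^2\mid\text{original variables}]\le V$ almost surely, then $\mathbb P(Z>\mathbb EZ+u)\le e^{-u^2/(4V)}$.

By separability, it suffices to treat finite subclasses of $\mathcal F_0$, on which the supremum is attained. If $f$ attains it, then $Z_g-Z_g^{(i)}\le3+3|f(x_i')|$, where $x_i'$ is the resampled input. We may therefore take $V=18n(1+B)$.

Since $B\log|\mathcal G|=o(n)$, a union bound shows that w.h.p.
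$$Z_g\le\big(\sigma^2+t^2/2+o(1)\big)n\qquad\forall g\in\mathcal G.\tag{13}$$
Likewise, Hoeffding's inequality gives w.h.p.
$$\sum_i|\zeta_i|=\sum_i\zeta_iy_i=\big(\sigma^2+t\,\mathbb E[zf^\circ]+o(1)\big)n\qquad\forall g\in\mathcal G.\tag{14}$$

**Conclusion.** For a maximum-margin network $f$, every minimum in the definition of $Z_g$ equals one. Equations (13) and (14) give $\mathbb E[z(f^\circ-f)]\le t/2+o(1)$. Choose $g$ with $\|f-g\|_{L^1}\le2\alpha$. Then
$$\|f^\circ-f\|_{L^1}\le\mathbb E[z(f^\circ-g)]+2\alpha\le t/2+4\alpha+o(1).$$
Both $t$ and $\alpha$ are arbitrarily small. The bound on $\operatorname{err}(f)$ follows because $sf\le0$ implies $|f-f^\circ|\ge1-2p$. ∎

### I.2 Inconsistency at the threshold

Let $f$ be a maximum-margin network. Decompose it by Hermite degree as
$$f=f_{\le1}+\langle A,xx^T-I\rangle+f_{\ge3},$$
with $A$ symmetric. By Lemma 4.1, $2\|A\|_F^2\le B$.

Lemma 3.1 and Proposition 5.1(i) give, w.h.p.,
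$$\xi^Tf_{\ge3}(X)\le(1+o(1))R^*\sigma\sqrt{nd/8}\le\Big(1.01\frac{\sqrt\pi}2+o(1)\Big)\sigma^2n\le0.9\,\sigma^2n.$$
Put $W=\sum_i\xi_i(x_ix_i^T-I)$. Together with (11) and (12), the last bound yields
$$\langle A,W\rangle\ge(0.1-o(1))\sigma^2n.\tag{15}$$
Bernstein's inequality on a $1/4$-net of $S^{d-1}$ gives $\|W\|_{\rm op}\le C\sqrt{nd}$ w.h.p. Hence also $\|W\|_F\le Cd\sqrt n$.

Let $U$ be the subspace of Proposition 4.2, and let $A_\perp=P_{U^\perp}AP_{U^\perp}$. The matrix $A-A_\perp$ has rank at most $2k$ and Frobenius norm at most $\|A\|_F$. Since $kB=o(N^2)$,
$$|\langle A-A_\perp,W\rangle|\le C\sqrt{kB}\,\sqrt{nd}=o(n).$$
So (15) implies $\|A_\perp\|_F\ge c\sqrt n/d\ge c\sqrt\gamma$.

Consider the polynomial $q(x)=\langle A_\perp,xx^T-I\rangle/\|A_\perp\|_F$. It is centered and independent of $P_Ux$, and $\|q\|_{L^6}\le C$. By Hölder's inequality and interpolation,
$$2\|A_\perp\|_F=\mathbb E[(f-f_U)q]\le C\|f-f_U\|_{L^{6/5}}\le C\|f-f_U\|_{L^1}^{1/2}\,\|f-f_U\|_{L^{3/2}}^{1/2}.$$
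The last factor is bounded by Lemma 4.1. Therefore $\|f-f_U\|_{L^1}\ge c\gamma$, with $c$ depending only on $p$. Proposition 4.2(i) now gives
$$\operatorname{err}(f)\ge\mathbb P_x\big(s(x)f(x)<-1\big)\ge c(\gamma,p).$$
None of the high-probability events used above depends on the choice of $f$. ∎
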